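# Computing Parity with Sparse Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The energy of a threshold circuit is the largest number of its gates that are active on a single input. Uchizawa (2020) showed that parity on $n$ bits has depth-3 circuits of energy $k$ and size about $2^{n/(k-1)}$, and proved a lower bound of $2^{n/(k2^{k+d}\log^k n)}$ at depth $d$.

We close this gap. For constants $d\ge3$ and $k$, the minimum size is $2^{n/k}$ up to a polynomial factor. At every fixed depth $d\ge 3$, it is $2^{(1+o(1))n/k}$ for $k\le0.99\log_2 n$, and $2^{\Theta(n/k)}$ for $k$ up to a fixed power of $n$. At depth two it is $2^{\Theta(n)}$ for all $k=o(\log n)$. The lower bounds allow arbitrary real weights, and also hold for ReLU networks.

## 1 Introduction

Neural computation is often sparse. Only a small fraction of cortical neurons can fire at once (Lennie, 2003), and few hidden units of a trained transformer respond to any one input (Li et al., 2023). Uchizawa, Douglas and Maass (2006) brought this constraint into circuit complexity by charging a circuit for the gates that fire. A basic question in the resulting theory is how much size and depth a circuit must spend to keep its activity low.

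**Definition 1 (Circuits and energy).** A circuit of depth $d$ on $\{-1,1\}^n$ has gates arranged in levels $1,\dots,d$, some of which may be empty. Each gate $g$ has a pre-activation $\phi_g(x)$, which is a real affine function of $x$ and of the outputs of gates at lower levels. The gate is *active* at $x$ if $\phi_g(x)>0$. A threshold gate outputs $\mathbb 1\{\phi_g(x)>0\}$, and a ReLU gate outputs $\max\{\phi_g(x),0\}$. One threshold gate is the output of the circuit. The *size* is the number of gates, and the *energy* is the maximum over $x$ of the number of active gates.

Let $\mathsf{PAR}_n(x)=1$ if an odd number of coordinates of $x$ equal $-1$, and $0$ otherwise. Let $s^*(n,d,k)$ be the least size of a circuit of threshold gates that computes $\mathsf{PAR}_n$ with depth $d$ and energy at most $k$. Two constructions show what is possible.

- **Lookup tables.** Split the input into $k$ blocks and recognize each assignment to a block with its own gate. This gives depth 3, energy $k$ and size at most $k2^{n/k}+2^k$. Appendix A has the details, which slightly sharpen Uchizawa's (2020) bound of $O(2^{n/(k-1)}+2^{k-2})$.
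- **Counting.** For fixed $d$, parity can be computed with $O(n^{1/(d-1)})$ threshold gates in total (Siu, Roychowdhury and Kailath, 1991). An exponential lower bound can therefore hold only for $k\le n^{O(1/d)}$.

The best previously published lower bound that we know of is due to Uchizawa (2020):
$$\log s^*(n,d,k)\ \ge\ \frac{n}{k\,2^{k+d}\log^k n}.$$
This leaves open whether constant depth and energy force size $2^{\Omega(n)}$. It gives nothing once $k\ge\log n/\log\log n$ or $d\ge\log n$. We show that lookup tables are essentially optimal.

Our argument resembles an idea that Awasthi, Dikkala, Kamath and Meka (2024) used to learn sparsely activated networks. They count the hypercube edges along which the active set changes by charging each edge to a unit that is active at one end. Only $k$ units are active at a time, so the total number $s$ of units enters only through $\log s$. For one layer they obtain $O(k\sqrt{n\log s})$ such edges per vertex, on average.

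In a circuit for parity, the active set changes along every edge. Even for one layer, however, that estimate yields only $\log s=\Omega(n/k^2)$. We instead charge *coordinates* to active gates. Near a typical input, a gate can be held active by freezing about $\log s$ coordinates. At most $k$ gates can be held active together, and parity forces us to freeze all $n$ coordinates.

**The exact exponent.** For small energy this accounting loses almost nothing.

**Theorem 2 (Informal; see Theorem 7).** *If $d\ge3$ and $2^k\binom{k+d}{d}=o(n)$, then $s^*(n,d,k)=2^{(1+o(1))n/k}$. For constant $d$ and $k$, it equals $2^{n/k}$ up to a polynomial factor.*

For constant $k$, therefore, depth $o(n^{1/k})$ gives the same exponent as depth 3.

**Polynomially large energy.** The factor $2^k$ above comes from activating gates one at a time, since each new gate uses up part of the margin of the earlier ones. Our main technical step activates a constant fraction of a large batch of gates at once.

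**Theorem 3 (Informal; see Theorem 8).** *There is an absolute constant $c>0$ such that $s^*(n,d,k)=2^{\Theta(n/k)}$ whenever $d\ge3$ and $\binom{k+d}{d}\le n^c$.*

For fixed $d$, the counting construction shows that the range $k\le n^{\Omega(1/d)}$ is optimal up to the constant in the exponent. We do not determine that constant.

**Depth two.** Here Uchizawa (2020) proved bounds of $2^{n/(k\log^k n)}$ and $O(2^{n-2k})$. We show that the exponent does not scale as $1/k$.

**Theorem 4 (Informal; see Theorem 14).** *If $k=o(\log n)$, then $s^*(n,2,k)\ge2^{(1/2-o(1))n}$.*

This separates depth two from depth three exponentially for every constant $k\ge3$. All our lower bounds hold for any mixture of threshold and ReLU gates.

### 1.1 Related Work

Other lower bounds for circuits of low energy use communication complexity. For the inner product function, Uchizawa and Takimoto (2008) proved a size bound of $2^{\Omega(n/k^d)}$. Uchizawa and Abe (2023) proved $2^{n/(kd)}/(nw)$ for inner product and disjointness when the weights are integers of magnitude at most $w$, with a nearly matching construction for disjointness. These methods do not apply to parity, whose communication complexity is constant. Within its range, Theorem 3 also determines the size of inner product up to a constant in the exponent (Remark 13).

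The sensitivity estimate of Awasthi et al. (2024) builds on Kane (2014). Qin, Yao, Zhao and Zhou (2026) bound the noise sensitivity of thresholds of halfspaces. Making a threshold circuit constant one level at a time is the strategy of Impagliazzo, Paturi and Saks (1997), recently sharpened by Zhou and Li (2026). Those two works prove polynomial bounds on gates and wires, with no restriction on energy.

Several of our tools are borrowed. Splitting sorted weights into a head and a tail is standard (Servedio, 2007). The encoding in Section 3 is in the spirit of Paturi, Pudlák and Zane (1999). Lemma 11 uses the pigeonhole method of Beck (1981). The intersection argument in Section 5 adapts the proof of Blinovsky's list-size bound given by Guruswami and Narayanan (2014).

## 2 Preliminaries

Logarithms are to base 2, and $H$ is the binary entropy function. We write $x^{\oplus S}$ for $x$ with the coordinates in $S$ flipped, and $\operatorname{dist}$ for Hamming distance. The volume $V(n,a)=\sum_{i\le a}\binom ni$ is at most $(n+1)^a$, and at most $2^{H(a/n)n}$ when $a\le n/2$.

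For $Z\subseteq[n]$, define the *ball*
$$B(x,Z,a)=\{y:\ y_Z=x_Z,\ \operatorname{dist}(x,y)\le a\}.$$
Coordinates in $Z$ are *frozen*, and the others are *free*. If $Z\subseteq Z'$, $y_Z=x_Z$ and $\operatorname{dist}(x,y)+a'\le a$, then $B(y,Z',a')\subseteq B(x,Z,a)$. Parity is not constant on any ball that has radius at least 1 and a free coordinate.

### 2.1 Linearization and Anti-Concentration

Let $P$ be a set of gates. Define affine functions $\phi_g^P$ of $x$ by induction on the level. In the formula for $\phi_g$, replace the output of each lower gate $h$ by $0$ if $h\notin P$, by $1$ if $h\in P$ is a threshold gate, and by $\phi_h^P$ if $h\in P$ is a ReLU gate. The next claim follows by the same induction.

**Claim 5.** *The function $\phi_g^P$ depends only on $g$ and on the gates of $P$ below the level of $g$. If these are exactly the gates below that level that are active at $x$, then $\phi_g(x)=\phi_g^P(x)$.*

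Consider an affine function $\phi(x)=\langle w,x\rangle-\theta$. The *weight* of coordinate $i$ is $|w_i|$. The *order* of $\phi$ lists the coordinates by decreasing weight, with ties broken by index. The *preferred value* of coordinate $i$ is the sign of $w_i$, taken to be $1$ if $w_i=0$.

A coordinate is *helpful* at $x$ if $x_i$ is not its preferred value, and *harmful* otherwise. Flipping a helpful coordinate raises $\phi$ by $2|w_i|$. Flipping a harmful one lowers it by the same amount.

**Lemma 6 (Erdős, 1945).** *If $|w_1|,\dots,|w_L|\ge\tau$ and $x\in\{-1,1\}^L$ is uniform, then $\langle w,x\rangle$ lies in any given half-open interval of length $2\tau$ with probability at most $1/\sqrt L$.*

## 3 The Exact Exponent for Small Energy

In this section we determine the leading constant of $\log s^*(n,d,k)$.

**Theorem 7.** *Suppose a circuit of size $s$, depth $d$ and energy at most $k$ computes $\mathsf{PAR}_n$. Let $A=2^k\binom{k+d}{d}$. Then*
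$$\big(s(n+1)\big)^k\cdot V(n,A)\ \ge\ 2^n .$$

If $A=o(n)$, then $k\le\log n$ and $\log V(n,A)=o(n)$, so $\log s\ge(1-o(1))n/k$. If $A$ is constant, then $s\ge2^{n/k}n^{-O(1)}$. Together with Appendix A, this gives Theorem 2.

The proof shows that every input is within distance $A$ of a point that can be described by naming $k$ gates and $k$ integers.

**Proof.** Put $a(j,\ell)=2^j\binom{j+\ell}{j}$. Then $a(k,d)=A$, and for $j,\ell\ge1$,
$$a(j,\ell)=a(j,\ell-1)+2a(j-1,\ell).\tag{1}$$

Fix any input $x^0$. We construct nested balls $B(x,Z,a(j,\ell))$ and a list of $k-j$ distinct gates, with two invariants:

1. Every listed gate is active throughout the ball.
2. Every unlisted gate of level at most $d-\ell$ is inactive throughout the ball.

Start with $x=x^0$, $Z=\emptyset$, $j=k$ and $\ell=d$. While $\ell\ge1$ and $Z\ne[n]$, examine the smaller ball $B(x,Z,a(j,\ell-1))$. If no unlisted gate of level $d-\ell+1$ is active anywhere in it, decrease $\ell$ by one. This preserves the invariants.

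Otherwise, some such gate $g$ is active at a point $y$ of the smaller ball. At least $k-j+1$ gates are active at $y$, so $j\ge1$. By Claim 5, $\phi_g$ agrees on the current ball with $\phi=\phi_g^P$, where $P$ is the set of listed gates.

Let $a'=a(j-1,\ell)$. Go through the free coordinates in the order of $\phi$, and let $F$ be the shortest initial segment containing $a'$ coordinates that are helpful at $y$. If there is no such segment, let $F$ consist of all free coordinates. Obtain $x'$ from $y$ by giving every coordinate of $F$ its preferred value. This flips at most $a'$ coordinates, so by (1) the ball $B(x',Z\cup F,a')$ lies inside the current ball.

The gate $g$ is active throughout the new ball. If no free coordinate remains, this follows from $\phi(x')\ge\phi(y)>0$. Otherwise, let $\tau$ be the least weight in $F$. Then $\phi(x')>2a'\tau$, and every remaining free coordinate has weight at most $\tau$, so $a'$ flips leave $\phi$ positive. Append $g$ to the list, decrease $j$ by one, and pass to the new ball.

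The process must end with $Z=[n]$. If it ended with $\ell=0$ and $Z\ne[n]$, the output would be constant on a ball with a free coordinate and radius $2^j\ge1$.

The final center is determined by the sequence of pairs $(g,|F|)$. Indeed, the earlier pairs determine $P$ and $Z$. The next pair then determines $F$ and the values given to it, and those values never change again. After padding with pairs $(g,0)$, there are at most $(s(n+1))^k$ sequences, and hence at most that many final centers. Every $x^0$ is within distance $A$ of one of them. ∎

## 4 Lower Bounds for Polynomially Large Energy

We now remove the exponential dependence on $k$, at the cost of a constant factor in the exponent.

**Theorem 8.** *Suppose a circuit of size $s$, depth $d$ and energy at most $k$ computes $\mathsf{PAR}_n$.*

1. *There is an absolute constant $c>0$ such that $\binom{k+d}{d}\le n^c$ implies $\log s\ge cn/k$.*
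2. *For every $d$ there is $c_d>0$ such that $k\le c_d\,n^{1/(4d+2)}$ implies $\log s\ge c_d\,n/k$.*

For $d\ge3$, Appendix A matches both bounds up to a constant factor. The theorem follows from a structural statement that holds whatever function the circuit computes. We have not optimized its constants.

**Proposition 9.** *Let $b,J,R\ge1$ be integers, and put*
$$N=d+J-1+\lfloor112k/b\rfloor,\qquad \Gamma=2^{14}b^4 .$$
*Consider a circuit of size $s$, depth $d$ and energy at most $k$. If*
$$n\ge4000\,b^2N\,R\,\Gamma^N\qquad\text{and}\qquad\log(2s)<\frac{Jn}{256\,bN^2},$$
*then its set of active gates is constant on some ball of radius $R$ with at least $n/2$ free coordinates.*

The proof collects gates in batches of $b$. It allows the early gates of a batch to become slightly inactive while the later ones are found. One random perturbation then pushes a constant fraction of the batch well above zero.

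The difficulty is that random flips may systematically lower every pre-activation in the batch. We avoid this by flipping only within a set on which helpful and harmful coordinates are balanced, for all $b$ gates and at every scale of weight.

We begin with the perturbation.

**Lemma 10.** *Let $x$ be a point, let $\phi_1,\dots,\phi_m$ be affine functions, and let $A_1,\dots,A_m$ be disjoint subsets of a set $S\subseteq[n]$, each of size $K$. Suppose that, for $\phi_j$, the coordinates of $A_j$ have weight at least $\tau_j$ and are all helpful or all harmful at $x$. Then there is a random point $y$, equal to $x$ outside $S$, such that for every $j$:*

1. *$\phi_j(y)$ is distributed symmetrically about $\frac12\big(\phi_j(x)+\phi_j(x^{\oplus S})\big)$.*
2. *For every integer $q\ge1$, $\phi_j(y)$ lies in any given half-open interval of length $2q\tau_j$ with probability at most $q/(K+1)$.*

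**Proof.** Independently for each $j$, order $A_j$ at random and flip its first $t_j$ coordinates, where $t_j$ is uniform in $\{0,\dots,K\}$. Flip every other coordinate of $S$ independently with probability $1/2$.

The points $y$ and $y^{\oplus S}$ have the same distribution, and $\phi_j(y)+\phi_j(y^{\oplus S})=\phi_j(x)+\phi_j(x^{\oplus S})$. This proves the first statement.

For the second, the interval is empty if $\tau_j=0$. Otherwise, condition on everything except $t_j$. The $K+1$ possible values of $\phi_j(y)$ are at least $2\tau_j$ apart, so at most $q$ of them lie in the interval. ∎

Next, fix affine functions $\phi_1,\dots,\phi_b$ and a set $U\subseteq[n]$, and put $\Delta=1000b^2$. Call $D\subseteq U$ *balanced at $x$* if the following holds for every $j$: in each initial segment of $D$ in the order of $\phi_j$, the numbers of helpful and harmful coordinates for $\phi_j$ differ by at most $\Delta$. Call $x$ *bad* if no $D\subseteq U$ with $|D|\ge|U|/4$ is balanced at $x$.

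**Lemma 11.** *Suppose $|U|\ge\Delta$. The event that a uniform $x$ is within distance $|U|/1000$ of a bad point depends only on $x_U$, and has probability at most $2^{-|U|/8}$.*

The proof is a pigeonhole argument, given in Appendix B. At a point that is not bad, many gates can be activated together.

**Lemma 12.** *Let $U$ be the disjoint union of sets $F_1,\dots,F_b$ of size $T$, and let $\tau_j$ be the least weight of $\phi_j$ on $F_j$. Let $\rho\ge1$ be an integer, put $K=8b\rho$, and assume $T\ge640K\Delta$. Suppose $x$ is not bad and $\phi_j(x)>-2b\rho\tau_j$ for all $j$.*

*Then there is a point $y$ such that $\phi_j(y)>2\rho\tau_j$ for at least $b/112$ indices $j$, and $y$ differs from $x$ in at most $640Kb$ coordinates, all in $U$.*

**Proof.** Take a balanced set $D$ with $|D|\ge bT/4$. Call $j$ *rich* if $|D\cap F_j|\ge T/8$. If a fraction $f$ of the indices are rich, then $f+(1-f)/8\ge1/4$. Hence at least $b/7$ indices are rich.

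Put each element of $D$ in a set $S$ independently with probability $p=64K/T\le1/(10\Delta)$. For a rich index $j$, consider three events.

*(i) $\phi_j(x^{\oplus S})\ge\phi_j(x)$.* Let $w$ be the coefficient vector of $\phi_j$. In the order of $\phi_j$, list the helpful coordinates of $D$ as $e_1,e_2,\dots$ and the harmful ones as $h_1,h_2,\dots$. By balance, whenever $h_{t+\Delta}$ exists, $e_t$ exists and precedes it. If $S$ avoids the first $\Delta$ harmful coordinates, it follows that
$$\phi_j(x^{\oplus S})-\phi_j(x)\ \ge\ 2\sum_{t:\ h_{t+\Delta}\text{ exists}}|w_{e_t}|\,\big(\mathbb 1\{e_t\in S\}-\mathbb 1\{h_{t+\Delta}\in S\}\big).$$
The right side is distributed symmetrically about zero. So (i) has probability at least $1/2-p\Delta\ge2/5$.

*(ii) $|S\cap F_j|\ge2K$.* This count is binomial with mean $\mu\ge8K\ge64$. By Chebyshev's inequality, (ii) fails with probability at most $16/(9\mu)<1/20$.

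*(iii) $|S|\le640Kb$.* By Markov's inequality, this fails with probability at most $1/10$.

All three events hold with probability at least $1/4$. We can therefore fix an $S$ that satisfies (iii), and satisfies (i) and (ii) for at least $b/28$ indices. For each of these indices, choose $A_j\subseteq S\cap F_j$ consisting of $K$ coordinates that are all helpful or all harmful for $\phi_j$. Draw $y$ from Lemma 10.

By (i) and symmetry, $\phi_j(y)>-2b\rho\tau_j$ with probability at least $1/2$. The probability that $\phi_j(y)$ lies in $(-2b\rho\tau_j,\,2\rho\tau_j]$ is at most $(b+1)\rho/(K+1)\le1/4$. So $\phi_j(y)>2\rho\tau_j$ with probability at least $1/4$, and some outcome achieves this for at least $b/112$ indices. ∎

**Proof of Proposition 9.** Put $T=\lfloor n/(4bN)\rfloor$. The hypotheses give
$$T\ge1000\,bR\,\Gamma^N\qquad\text{and}\qquad\log(2s)<\frac{JT}{32N}.\tag{2}$$
To *freeze a head* of an affine function means to freeze the first $T$ free coordinates in its order.

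We start from $B(x^0,\emptyset,R\Gamma^N)$, for a point $x^0$ chosen below. Each round passes to a sub-ball whose radius is smaller by a factor of $\Gamma$, and freezes at most $2b$ heads. We run at most $N$ rounds, so at most $2bNT\le n/2$ coordinates are ever frozen.

Levels are *closed* from the bottom up. We maintain that every gate of a closed level is active everywhere or nowhere on the current ball, and we stop when all $d$ levels are closed. Call a gate *secured* if it is active throughout the current ball. A secured gate stays secured, and there are at most $k$ of them.

**One round.** Let the current ball be $\mathcal B=B(x,Z,\Gamma a)$, and put $\rho=3b^2a$. Consider the lowest level that is not closed. By Claim 5, its pre-activations agree on $\mathcal B$ with the affine functions $\phi_g^P$, where $P$ is the set of active gates in closed levels.

Set $x_0=x$ and $Z_0=Z$. For $j=1,\dots,b$, search for a gate $g_j$ of this level that is not secured, differs from $g_1,\dots,g_{j-1}$, and is active at some point
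$$x_j\in B(x_{j-1},Z_{j-1},\rho).$$
If one is found, write $\phi_j$ for its affine function, freeze a head $F_j$ of $\phi_j$, and put $Z_j=Z_{j-1}\cup F_j$. All the balls searched lie in $\mathcal B$, since $b\rho\le\Gamma a$. There are three cases.

*Closing round: the search fails after finding $m<b$ gates.* On $\mathcal B'=B(x_m,Z_m,\rho)$, every gate of the level other than $g_1,\dots,g_m$ is active everywhere or nowhere.

Freeze a second head $F_j'$ for each of $\phi_1,\dots,\phi_m$ in turn. Let $Z'$ be the resulting frozen set, and let $\tau_j'$ be the least weight of $\phi_j$ on $F_j'$. Since $T\ge4ba$, we can choose $A_j\subseteq F_j'$ consisting of $2ba$ coordinates that are all helpful or all harmful for $\phi_j$ at $x_m$. Apply Lemma 10 at $x_m$ with $S=\bigcup_jA_j$. For each $j$,
$$\Pr\big[\phi_j(y)\in(-2a\tau_j',\,2a\tau_j']\big]\le\frac{2a}{2ba+1}<\frac1b .$$
Fix a $y$ that avoids all $m$ intervals, and pass to $B(y,Z',a)$. This ball lies in $\mathcal B'$ because $2b^2a+a\le\rho$. On it, $\phi_j$ differs from $\phi_j(y)$ by at most $2a\tau_j'$, so $g_j$ is active everywhere or nowhere. We declare the level closed.

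*Bad round: the search finds $b$ gates, and $x_b$ is bad for $\phi_1,\dots,\phi_b$ and $U=\bigcup_jF_j$.* Pass to $B(x_b,Z_b,a)\subseteq\mathcal B$.

*Gaining round: the search finds $b$ gates, and $x_b$ is not bad.* Let $\tau_j$ be the least weight of $\phi_j$ on $F_j$. The point $x_b$ differs from $x_j$ in at most $b\rho$ coordinates. They all lie outside $Z_j$, so they have weight at most $\tau_j$. Hence $\phi_j(x_b)>-2b\rho\tau_j$.

With $K=8b\rho$ we have $640Kb=15360\,b^4a\le\Gamma a$. By (2), $T\ge1000b\,\Gamma a\ge640K\Delta$, so Lemma 12 applies at $x_b$ and supplies a point $y$. Pass to $B(y,Z_b,a)$, which lies in $\mathcal B$ because
$$b\rho+640Kb+a\le15364\,b^4a\le\Gamma a .$$
Since $\rho\ge a$, every gate $g_j$ with $\phi_j(y)>2\rho\tau_j$ is now secured. The round therefore secures at least $b/112$ new gates.

**Choosing the starting point.** We show that some $x^0$ leads to fewer than $J$ bad rounds.

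A *record* consists of a set $P$ of at most $k$ gates and $N$ words, each a sequence of at most $2b$ gates. A record determines pairwise disjoint heads: read its words in order, and freeze a head of $\phi_g^P$ for each gate $g$ read. Each word of length $b$ thus determines $b$ affine functions, a set $U$ of size $bT\ge\Delta$, and a notion of bad point. None of this depends on an input.

Say that such a word *catches* $x^0$ if $x^0$ is within distance $bT/1000$ of one of its bad points. The sets $U$ of different words in a record are disjoint. By Lemma 11, any $J$ given words of a record all catch a uniform $x^0$ with probability at most $2^{-JbT/8}$.

Since $k\le bN$, the number of ways to choose a record and $J$ of its words is at most
$$(s+1)^{k+2bN}\,2^N\le(2s)^{4bN}<2^{JbT/8},$$
where the last step uses (2). We can therefore fix an $x^0$ that is caught by fewer than $J$ words of every record.

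A run from $x^0$ produces a record. Its words list the gates whose heads were frozen in each round, with empty words for unused rounds. Its set $P$ consists of the gates in closed levels that are active on the last ball. The balls are nested, so by Claim 5 this record reproduces the affine functions and heads of the run. In a bad round, the bad point $x_b$ is within distance $R\Gamma^N\le bT/1000$ of $x^0$, so the word of that round catches $x^0$. Hence there are at most $J-1$ bad rounds.

There are also at most $\lfloor112k/b\rfloor$ gaining rounds. By the definition of $N$, all $d$ levels are closed within $N$ rounds. The last ball has radius at least $R$, which proves the proposition. ∎

**Proof of Theorem 8.** Take $R=1$. For a circuit computing parity the conclusion of Proposition 9 is false, so its two hypotheses cannot both hold.

For the second statement, take $b=113k$ and $J=1$, so that $N=d$. The first hypothesis reads $n\ge C_dk^{4d+2}$ for a constant $C_d$. When it holds, $\log(2s)\ge n/(256\cdot113\,d^2k)$. This gives the statement for small enough $c_d$.

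For the first statement, let $M=\binom{k+d}{d}$. If $k<d$, then $M\ge2^k$. In that case Theorem 7 applies with $A\le M^2\le n^{2c}$ and gives the bound.

If $k\ge d$, take $b=\lceil k/d\rceil\le2k/d$ and $J=d$, so that $N\le114d$. We have $M\ge(1+k/d)^d\ge\max\{2,b\}^d$ and $\Gamma\le\max\{2,b\}^{18}$. Thus
$$4000\,b^2N\,\Gamma^N\le\Gamma^{2N}\le M^{4104}\le n$$
once $c\le1/4104$. We conclude that
$$\log(2s)\ge\frac{dn}{256\,bN^2}\ge\frac{n}{512\cdot114^2\,k},$$
and the statement follows for small enough $c$. ∎

**Remark 13.** The inner product function on $n$ pairs of bits restricts to $\mathsf{PAR}_n$, so Theorem 8 applies to it. By Appendix A, its minimum size is also $2^{\Theta(n/k)}$ in the same ranges, for $d\ge3$. Taking $R=\lceil n^{1-\varepsilon}\rceil$ in Proposition 9 gives a further extension. For fixed $d$ and $k=o(n^{\varepsilon/(4d+2)})$, size $2^{\Omega(n/k)}$ is needed for every function that is non-constant on all subcubes of dimension $R$.

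## 5 Lower Bounds at Depth Two

The lookup-table circuit uses a middle level to combine the parities of its blocks. We show that such a level is necessary.

**Theorem 14.** *For every $\delta\in(0,1/2)$ there is $c>0$ such that, for all large $n$, every depth-two circuit of energy $k\le c\log n$ computing $\mathsf{PAR}_n$ has size greater than $2^{(1/2-\delta)n}$.*

We find a small subcube on which every gate of level one is uncorrelated with parity. As in Awasthi et al. (2024), we bound a sum of boundary probabilities over all gates using a pointwise bound on the number of gates involved. Here we need that bound for gates that are close to being active.

**Proof.** Suppose $s\le2^{(1/2-\delta)n}$. We may assume that the output gate is at level two. Below, $g$ ranges over the gates of level one.

Fix $\eta\in(0,1/2)$ with $H(\eta)\le\delta/4$, and put $L=\lfloor\sqrt n\rfloor$. Choose $c$ so that $n(\eta/2)^{k+1}\ge L$ for large $n$. In the order of $\phi_g$, let $F_g$ be the first $\lceil(1-\delta)n/2\rceil$ coordinates and let $W_g$ be the next $L$. Call the remaining coordinates *light* for $g$. Let $\tau_g$ be the least weight on $W_g$.

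Say that $g$ is *ready* at $x$ if two conditions hold:

1. At least $\eta n$ coordinates of $F_g$ are helpful at $x$.
2. The gate is active at some point that agrees with $x$ outside $W_g$.

Readiness does not depend on $x_{W_g}$. Every weight in $F_g$ is at least every weight in $W_g$, so flipping any $L$ helpful coordinates of $F_g$ activates a ready gate.

*Few gates are ready.* Let $M=\lceil2k/\eta\rceil$, and suppose $M$ gates are ready at $x$. Consider their sets of helpful coordinates within $F_g$, and let $D_i$ be the number of these sets that contain $i$. The average of $D_i$ over $i\in[n]$ is at least $\eta M$. By convexity, the expected intersection size of the sets of $k+1$ distinct random gates among them is
$$\sum_{i=1}^n\frac{\binom{D_i}{k+1}}{\binom M{k+1}}\ \ge\ \sum_{i=1}^n\Big(\frac{\max\{D_i-k,0\}}M\Big)^{k+1}\ \ge\ n(\eta/2)^{k+1}\ \ge\ L .$$
Flipping $L$ common coordinates would activate $k+1$ gates. So fewer than $M$ gates are ready at any point.

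*Few points are fragile.* Call $x$ *fragile* if $0<\phi_g(x)\le2\tau_g$ for some $g$. For uniform $x$, the probability that some $F_g$ has fewer than $\eta n$ helpful coordinates is at most
$$s\cdot2^{H(\eta)n-(1-\delta)n/2}\le2^{-\delta n/4}.$$
Outside this event, every active gate is ready. Applying Lemma 6 to $W_g$, with the other coordinates fixed, gives
$$\Pr[x\text{ is fragile}]\ \le\ 2^{-\delta n/4}+\frac1{\sqrt L}\sum_g\Pr[g\text{ is ready at }x]\ \le\ 2^{-\delta n/4}+\frac M{\sqrt L}.\tag{3}$$

*A random subcube.* Choose $m\ge2$ with $m=O_\delta(\log(2k))$ and $2km(1-\delta/2)^{m-1}<1/2$. Let $Q$ be the subcube through a uniform point spanned by $m$ distinct random directions. Each of its $2^m$ points is uniform and independent of the directions. Since $2^m$ is polylogarithmic in $n$, (3) shows that $Q$ contains a fragile point with probability $o(1)$.

For large $n$, the coordinates that are not light for a given gate form at most a $1/2-\delta/4$ fraction of $[n]$. At most $k$ gates are active at each point. Hence the probability that some gate active on $Q$ has fewer than two light directions in $Q$ is at most
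$$2^m\cdot k\cdot m\,(1/2-\delta/4)^{m-1}<1/2 .$$
Fix a $Q$ for which neither event occurs.

Let $g$ be active somewhere on $Q$. No point of $Q$ is fragile, so moving in a light direction within $Q$ never deactivates $g$, and hence never changes its activity. Partition $Q$ into squares along two light directions. On each square the output of $g$ is affine, and is therefore orthogonal to $\chi(y)=\prod_iy_i$.

Gates that are inactive throughout $Q$ output zero there, and affine functions of the input are also orthogonal to $\chi$ on $Q$. So the pre-activation $\phi$ of the output gate satisfies $\sum_{y\in Q}\chi(y)\phi(y)=0$. But a circuit for parity has $\phi>0$ where $\chi=-1$ and $\phi\le0$ where $\chi=1$, which makes this sum negative. ∎

## 6 Discussion & Future Directions

When depth and energy are small, an active gate accounts for about $\log s$ bits of parity, which is what a lookup table achieves. Real weights, ReLU gates and depth beyond three do not improve this rate. Disjointness behaves differently, since its exponent does decrease with the depth (Uchizawa and Abe, 2023).

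Three questions remain. First, for fixed $d\ge3$ the size is $2^{\Theta(n/k)}$ up to $k$ of order $n^{1/(4d+2)}$, and polynomial from $k$ of order $n^{1/(d-1)}$. We have not determined what happens in between. Second, we prove that the leading constant is $1$ only for energy below $\log n$, and we conjecture that it remains $1$ at fixed depth for all $k=n^{o(1)}$. Third, at depth two and constant energy $k\ge2$, our bounds place the leading constant between $1/2$ and $1$ without identifying it.

## References

- P. Awasthi, N. Dikkala, P. Kamath and R. Meka. Learning neural networks with sparse activations. *COLT*, 2024.
- J. Beck. Roth's estimate of the discrepancy of integer sequences is nearly sharp. *Combinatorica*, 1981.
- P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the AMS*, 1945.
- V. Guruswami and S. Narayanan. Combinatorial limitations of average-radius list-decoding. *IEEE Transactions on Information Theory*, 2014.
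- R. Impagliazzo, R. Paturi and M. Saks. Size-depth tradeoffs for threshold circuits. *SIAM Journal on Computing*, 1997.
- D. Kane. The average sensitivity of an intersection of half spaces. *STOC*, 2014.
- P. Lennie. The cost of cortical computation. *Current Biology*, 2003.
- Z. Li et al. The lazy neuron phenomenon: on emergence of activation sparsity in transformers. *ICLR*, 2023.
- R. Paturi, P. Pudlák and F. Zane. Satisfiability coding lemma. *Chicago Journal of Theoretical Computer Science*, 1999.
- M. Qin, P. Yao, M. Zhao and H. Zhou. Fooling thresholds of halfspaces. arXiv:2609.21329, 2026.
- R. Servedio. Every linear threshold function has a low-weight approximator. *Computational Complexity*, 2007.
- K.-Y. Siu, V. Roychowdhury and T. Kailath. Depth-size tradeoffs for neural computation. *IEEE Transactions on Computers*, 1991.
- K. Uchizawa. Size, depth and energy of threshold circuits computing parity function. *ISAAC*, 2020.
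- K. Uchizawa and H. Abe. Exponential lower bounds for threshold circuits of sub-linear depth and energy. *MFCS*, 2023.
- K. Uchizawa, R. Douglas and W. Maass. On the computational power of threshold circuits with sparse activity. *Neural Computation*, 2006.
- K. Uchizawa and E. Takimoto. Exponential lower bounds on the size of constant-depth threshold circuits with small energy complexity. *Theoretical Computer Science*, 2008.
- H. Zhou and J. Li. ScaleShift: base-two wire lower bounds for threshold circuits. arXiv:2612.00239, 2026.

## Appendix A: A Depth-Three Circuit of Energy $k$

We show that $s^*(n,3,k)\le k2^{n/k}+2^k$ for $1\le k\le n$. Split $[n]$ into nonempty blocks $X_1,\dots,X_k$ of size at most $\lceil n/k\rceil$. All gates are threshold gates.

At level one, for each block $X_j$ and each assignment $\alpha$ to it of even parity, place a gate with pre-activation $\sum_{i\in X_j}\alpha_ix_i-|X_j|+1$. It is active exactly when $x$ equals $\alpha$ on $X_j$. There are at most $k2^{n/k}$ such gates. Let $z_j$ be $1$ minus the sum of the outputs of the gates for $X_j$. Then $z_j$ is the parity of that block.

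At level two, for each nonempty $I\subseteq[k]$ of even size, place a gate $g_I$ with pre-activation
$$\sum_{j\in I}z_j-\sum_{j\notin I}z_j-|I|+1 .$$
It is active exactly when $I$ is the set of odd blocks. The output gate has pre-activation $\sum_jz_j-k\sum_Ig_I$, so it is active exactly when the number of odd blocks is odd.

If no block is odd, exactly $k$ gates are active. If $m\ge1$ blocks are odd, then $k-m$ gates of level one and exactly one higher gate are active. The energy is therefore $k$.

For inner product, use blocks of at most $\lceil n/k\rceil$ pairs, and place a gate for each assignment with even inner product. The size is then at most $k4^{\lceil n/k\rceil}+2^k$.

## Appendix B: Proof of Lemma 11

Whether $x$ is bad depends only on $x_U$, and so does its distance from the set of bad points. We therefore work in $\{-1,1\}^U$. Put $u=|U|$.

For each $j$, list $U$ in the order of $\phi_j$ and cut it into $\lceil u/\Delta\rceil\le2u/\Delta$ consecutive blocks of size at most $\Delta$. The *signature* of $x$ records, for every $j$ and every block of that order, how many coordinates of the block are helpful for $\phi_j$ at $x$. Since $\log(\Delta+1)\le10b$, the number of signatures is at most
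$$(\Delta+1)^{2bu/\Delta}\le2^{0.02u}.$$

Suppose $x$ and $x^{\oplus D}$ have the same signature. Then $D$ contains equally many helpful and harmful coordinates in each block. An initial segment in the order of $\phi_j$ consists of whole blocks and part of one more. Hence $D$ is balanced at $x$.

It follows that if $x$ is bad, every point with the same signature is within distance $u/4$ of $x$. Each signature is therefore shared by at most $2^{H(1/4)u}\le2^{0.82u}$ bad points. A Hamming ball of radius $u/1000$ has at most $2^{H(0.001)u}\le2^{0.02u}$ points. So the number of points within distance $u/1000$ of a bad point is at most
$$2^{(0.02+0.82+0.02)u}\le2^{7u/8}.$$
∎
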